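\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem}
\usepackage{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\T}{^{\mathsf T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Conjugate Gradients at the Refinement Threshold:\\
The Chebyshev Rate in Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement around a low-precision LU factorization converges when $\kappa u$ is
small, where $\kappa$ is the condition number and $u$ is the low unit roundoff.
For the conjugate gradient method (CG), the proofs of the fast $\sqrt\kappa$
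rate that we know need at least $\kappa^{9/4}u$ to be small. We show that CG has
a threshold of the same form as LU. We study textbook preconditioned CG on
symmetric positive definite systems, with no reorthogonalization and no residual
replacement. Each operation has normwise relative error at most $\eta$. Barring
overflow and underflow, $\eta$ is $u$ times a factor that depends on the
dimension and the preconditioner. The preconditioner is applied by a child
solver, which may be nonlinear and has relative energy-norm error at most
$\zeta$. Let $\kappa$ refer to the preconditioned matrix, and suppose that
$\tau=(\eta\kappa+\zeta\sqrt\kappa)\ln(1/\varepsilon)$ is below an absolute
constant. We prove that the updated residual falls by the factor $\varepsilon$,
in the $A^{-1}$-norm, within
$1+(1+O(\sqrt\tau))\frac12\sqrt\kappa\,\ln(3/\varepsilon)$ iterations. This is
the exact-arithmetic Chebyshev count, with the same leading constant. The true
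energy-norm error follows down to $O(\eta\kappa\ln(1/\varepsilon))$. Under a
refinement adapter, a small $\eta\kappa+\zeta\sqrt\kappa$ suffices to continue at
the $\sqrt\kappa$ rate down to a floor set by the parent precision. The power of
$\kappa$ that multiplies $\eta$ is optimal, because CG can break down with
$\kappa u<2$. The proof follows three quantities that CG conserves from one step
to the next. We do not compute the absolute constants.
\end{abstract}

\section{Introduction}\label{intro}

A mixed-precision solver pays off when two things hold. The low-precision child
must still produce useful corrections, and it must not need many more iterations
to produce them. For a direct child, the first question has a classical answer.
Refinement around an LU factorization converges when $\kappa u\lesssim1$, up to
factors for the dimension and for pivot growth~\cite{moler1967,carson2018}. The
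second question does not arise, because the cost of LU is fixed.

For a Krylov child, the second question is the hard one. In exact arithmetic, CG
reduces the energy norm of the error by the factor $\varepsilon$ in about
$\frac12\sqrt\kappa\ln(2/\varepsilon)$ steps, and no matrix-vector method
improves on the order $\sqrt\kappa\ln(1/\varepsilon)$ in the worst
case~\cite{derezinski2026}. The usual proof relies on the orthogonality of all
the residuals, which rounding destroys early. Paige~\cite{paige1980} and
Greenbaum~\cite{greenbaum1989} showed that the fast rate can survive this loss.
Their route passes through a bound on how far the Ritz values leave the
spectrum, and after $k$ steps that bound grows like $k^{5/2}u\norm A_2$. A solve
takes $k\approx\sqrt\kappa$ steps, so the bound stays below the smallest
eigenvalue only when $\kappa^{9/4}u\lesssim1$. Ignoring constants and dimension
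factors, this covers $\kappa\lesssim2\times10^3$ in single precision. The LU
condition covers $\kappa\lesssim2\times10^7$.

The CAMPS framework of Li and Bajaj~\cite{camps} makes this gap explicit. It
builds solver trees from refinement adapters, Krylov nodes, and leaves, and it
derives a convergence factor for the tree from the leaves upward. For an LU
leaf, its condition becomes $\kappa u\lesssim1$. For a CG leaf, the factor has to
be assumed. Its rule for a Krylov node assumes exact arithmetic inside the node
and counts only the first search direction, so it gives no Krylov acceleration.
Yet in their Poisson experiment, single-precision CG under an adapter follows
the double-precision curve closely. Its inner residual reaches the tolerance
after $250$ iterations, against $236$.

This paper closes the gap for symmetric positive definite (SPD) systems. We show
that CG keeps its Chebyshev rate under a condition that is linear in $\kappa u$.
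The argument never uses global orthogonality. It tracks three scalars that are
built from neighboring vectors and are constant in exact arithmetic. Rounding
moves each of them at step $j$ by an amount proportional to $t_j$, the
reciprocal of the normalized Rayleigh quotient of the search direction. A single
$t_j$ can be as large as $\kappa$. The third conserved quantity shows that all
the $t_j$ together add up to only $O(\kappa)$ for each halving of the error.
This is why the number of iterations drops out of the condition on the unit
roundoff.

Our contributions are as follows. They hold for SPD matrices under the rounding
model of Section~\ref{model}, with $\eta$, $\zeta$, and $\tau$ as in the
abstract.
\begin{itemize}
\item \emph{The Chebyshev rate under rounding} (Theorem~\ref{thm:main}). If
  $\tau$ is small, the Ritz values stay within relative distance $O(\sqrt\tau)$
  of the spectral interval until the accuracy $\varepsilon$ is reached. The
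  classical bound holds with $\kappa$ replaced by $(1+O(\sqrt\tau))\kappa$. The
  child that applies the preconditioner may be nonlinear and may change between
  calls.
\item \emph{A contract that composes} (Theorem~\ref{thm:exit} and
  Corollary~\ref{cor:tree}). Given a lower bound on the spectrum, a CG node can
  stop on a computable test. It then delivers the same kind of guarantee that it
  asks of its child. If $\tau$ is small at every level, nodes nest to any depth
  and each keeps its $\sqrt\kappa$ count.
\item \emph{Refinement around CG} (Theorem~\ref{thm:adapter}). If
  $\eta\kappa+\zeta\sqrt\kappa$ is small, an adapter reaches any accuracy
  $\varepsilon'$ above the floor of the parent precision with
  $O(\sqrt\kappa\ln(1/\varepsilon'))$ low-precision iterations.
\item \emph{Sharpness} (Proposition~\ref{prop:break}). In every binary format
  with at least six significand bits, and without fused multiply-add, there is a
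  stored $2\times2$ system with $\kappa u<2$ on which CG divides by zero.
\end{itemize}

\section{Related Work}\label{related}

Our results touch the rounding-error theory of CG, inexact preconditioning, and
mixed-precision refinement. Table~\ref{tab:compare} in the appendix lists the
closest results side by side.

\paragraph{Rates of convergence in finite precision.}
Paige~\cite{paige1980} analyzed the Lanczos process under rounding and proved
the inclusion of the Ritz values mentioned above.
Greenbaum~\cite{greenbaum1989} showed that perturbed CG behaves like exact CG on
a larger matrix whose eigenvalues cluster around those of $A$. Druskin,
Greenbaum, and Knizhnerman~\cite{druskin1998} and Musco, Musco, and
Sidford~\cite{musco2018} obtained polynomial approximation bounds for the
computed Lanczos process. Greenbaum, Liu, and Chen~\cite{greenbaum2021} examined
which variants of CG meet the hypotheses of this theory, and Meurant and
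Strako\v s~\cite{meurant2006} survey it. The error terms in these results grow
polynomially with the number of steps. Sinha~\cite{sinha2026} gives a sufficient
precision for CG by comparing the computed run with the exact one, together with
a two-dimensional lower bound that depends on the condition number.

We keep one step of this theory. The computed coefficients define a tridiagonal
matrix, and exact CG on that matrix has the same coefficients. This observation
is Greenbaum's. What we replace is the bound on the eigenvalues of the matrix.
Our bound applies to the coupled two-term recurrences of CG. We make no claim
about the three-term Lanczos algorithm.

\paragraph{Local analyses.}
Wo\'zniakowski~\cite{wozniakowski1980} and Bollen~\cite{bollen1984} analyzed
conjugate gradient and descent methods one step at a time. Arguments of this
kind work when $\kappa u$ is small, and they give the rate of steepest descent.
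Strako\v s and Tich\'y~\cite{strakos2002} showed that local orthogonality is
enough to preserve the formula of Hestenes and Stiefel~\cite{hestenes1952} for
the decrease in energy. Bake, Carson, and Ma~\cite{bake2025} proved backward and
forward error bounds for mixed-precision preconditioned CG after sufficiently
many iterations. Greenbaum~\cite{greenbaum1997} bounded the gap between the true
and the updated residual.

Our first two conserved quantities are the local orthogonality defects that
appear in this work. Our estimates for the energy decrease and the residual gap
follow the same lines. The inequality $E_jW_j\le3\kappa$ below is a
floating-point form of an exact-arithmetic error bound of Meurant and
Tich\'y~\cite{meurant2019}.

\paragraph{Inexact and nonlinear preconditioners.}
Golub and Overton~\cite{golub1988} studied Chebyshev iteration with inexact
inner solves. Golub and Ye~\cite{golubye1999} and Notay~\cite{notay2000} gave
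perturbation bounds for flexible variants of CG. Knyazev and
Lashuk~\cite{knyazev2007} showed that a variable preconditioner can reduce CG to
steepest descent if only its condition number is controlled. G\"uttel and
Nyman~\cite{guttel2026} proved a bound of Elman type for flexible GMRES with
inexact applications of a reference preconditioner. We treat the error of the
child and the rounding errors of the parent together, for the unmodified CG
recurrences.

\paragraph{Positioning.}
We know of no earlier proof that floating-point CG attains the $\sqrt\kappa$
rate under a condition linear in $\kappa u$. The new ingredient is the use of a
conserved determinant to control rounding. In exact arithmetic it is the squared
Wronskian of two solutions of a three-term recurrence, up to a constant. It
resembles the integrals of the discrete Neumann system of Moser and
Veselov~\cite{moser1991}. We turn it into an eigenvalue bound by splitting a
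tridiagonal form into $2\times2$ forms, which is the chain-sequence device of
Wall and Wetzel~\cite{wall1944}.

\section{Model}\label{model}

Let $A$ and $M$ be SPD matrices of order $n$, let $b\ne0$, and let
$x_\star=A^{-1}b$. Suppose that the eigenvalues of $M^{-1}A$ lie in
$[\lambda_-,\lambda_+]$ with $\lambda_->0$, and put
$\kappa=\lambda_+/\lambda_-$. Unpreconditioned CG is the case $M=I$. For an SPD
matrix $B$ we write $\norm y_B^2=y\T By$.

\begin{definition}[Rounding level]\label{def:level}
An arithmetic has \emph{rounding level} $\eta>0$ if its operations satisfy
\begin{align}
 \norm{\fl(Ap)-Ap}_{M^{-1}}&\le\eta\lambda_+\norm p_M,\tag{M1}\\
 \abs{\fl(v\T p)-v\T p}&\le\eta\norm v_{M^{-1}}\norm p_M,\tag{M2}\\
 \norm{\fl(y+\alpha y')-(y+\alpha y')}&\le\eta\,(\norm y+\abs\alpha\norm{y'}),\tag{M3}\\
 \abs{\fl(\alpha/\alpha')-\alpha/\alpha'}&\le\eta\abs{\alpha/\alpha'},\tag{M4}
\end{align}
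where (M3) holds in both $\norm\cdot_M$ and $\norm\cdot_{M^{-1}}$.
\end{definition}

Nothing else is assumed about the errors. Consider the standard model with unit
roundoff $u$ and no overflow or underflow~\cite{higham2002}. Let
$\gamma_k=ku/(1-ku)$, and let $A$ have at most $n_z$ nonzeros in each row. For
$M=I$, the usual componentwise bounds give the level
\[
  \eta_0=\max\bigl\{\gamma_n,\ \gamma_{n_z+1}\,\norm{\,\abs A\,}_2/\norm A_2\bigr\}.
\]
This includes the error of rounding the entries of $A$ to the working format.
Pairwise summation replaces $\gamma_n$ by $\gamma_{\lceil\log_2n\rceil+1}$. For
diagonal $M$, the same formula holds with $A$ replaced by $M^{-1/2}AM^{-1/2}$.
For general $M$, the level $\kappa_2(M)\eta_0$ is valid.

\begin{definition}[Energy corrector]\label{def:corrector}
A solver $\mathcal S$ is a \emph{$\zeta$-corrector for $M$} if every call
$z=\mathcal S(g)$ satisfies $\norm{z-M^{-1}g}_M\le\zeta\norm{M^{-1}g}_M$.
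\end{definition}

This is the energy-norm analogue of the corrector of~\cite{camps}. The solver
may be nonlinear, may keep state, and may run in another precision. Its factor
includes any conversions. For example, rounding the input with relative
Euclidean error $u'$ raises $\zeta$ by at most $(1+\zeta)u'\sqrt{\kappa_2(M)}$.
Without a preconditioner, $\mathcal S$ is the identity and $\zeta=0$.

\section{The CG Node}\label{node}

This section gives the algorithm and the main theorem. It then states the lemmas
behind the theorem and applies it to adapters and solver trees. The letters $c$
and $C$ denote small and large absolute constants. They do not depend on $n$,
$A$, $M$, $b$, or the number of steps.

\subsection{Node algorithm}

The node runs the method of Hestenes and Stiefel~\cite{hestenes1952} at rounding
level $\eta$. Its child $\mathcal S$ is a $\zeta$-corrector for $M$.

\begin{center}\begin{minipage}{0.94\linewidth}\hrule\vspace{4pt}
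\textbf{Algorithm 1. \textsc{PCG}$(A,b,\mathcal S)$}\par\small
Set $x_0=0$ and $r_0=b$. For $j=0,1,\dots$, as long as $r_j\ne0$:
\begin{enumerate}[label=\arabic*.,itemsep=1pt,topsep=3pt]
\item Call the child, $z_j=\mathcal S(r_j)$, and set $\rho_j=\fl(r_j\T z_j)$.
\item Set $p_0=z_0$. For $j\ge1$, set $\beta_j=\fl(\rho_j/\rho_{j-1})$ and
      $p_j=\fl(z_j+\beta_jp_{j-1})$.
\item Set $v_j=\fl(Ap_j)$ and $\alpha_j=\fl\bigl(\rho_j/\fl(v_j\T p_j)\bigr)$.
\item Set $x_{j+1}=\fl(x_j+\alpha_jp_j)$ and $r_{j+1}=\fl(r_j-\alpha_jv_j)$.
\end{enumerate}\hrule\end{minipage}\end{center}

All these symbols denote computed values. From them we define, exactly,
\[
  G_j=\alpha_j\rho_j,\qquad m_j=\sum_{i\le j}\frac1{\rho_i},\qquad
  \Gamma_j=\sum_{i<j}G_i,
\]
with the convention $1/G_{-1}=0$. Let $T_k$ be the symmetric tridiagonal matrix
of order $k$ with diagonal entries $\rho_j(1/G_j+1/G_{j-1})$ and off-diagonal
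entries $\sqrt{\rho_j\rho_{j+1}}/G_j$, indexed from $j=0$. This is the usual
Lanczos matrix of the run, and its eigenvalues are the Ritz values.

\subsection{The Chebyshev rate under rounding}

Fix an accuracy $0<\varepsilon\le\frac12$, and put
\begin{equation}\label{eq:tau}
  \ell=\ln(1/\varepsilon),\qquad \tau=(\eta\kappa+\zeta\sqrt\kappa)\,\ell .
\end{equation}

\begin{theorem}[Chebyshev rate in finite precision]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds whenever
$\tau\le c$. Algorithm~1 reaches, without breakdown, a first index $K$ with
$\norm{r_K}_{A^{-1}}\le\varepsilon\norm b_{A^{-1}}$. Put
$\hat\kappa=(1+C\sqrt\tau)\kappa$ and
$\varrho=(\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1)$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item \emph{Ritz values.} The eigenvalues of $T_K$ lie in
  $[(1-C\sqrt\tau)\lambda_-,\,(1+C\sqrt\tau)\lambda_+]$.
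\item \emph{Iteration count.} $K\le1+\frac12\sqrt{\hat\kappa}\,\ln(3/\varepsilon)$.
\item \emph{Error.} For every $k\le K$,
\[
  \norm{r_k}_{A^{-1}}\le\bigl((2+C\tau)\varrho^k+\varepsilon^2\bigr)\norm{x_\star}_A,
  \qquad
  \norm{x_\star-x_k}_A\le\norm{r_k}_{A^{-1}}+C\eta\kappa\ell\,\norm{x_\star}_A .
\]
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:theorems}.

The two error sources play different roles. The arithmetic of the node must be
accurate to about $1/\kappa$, and it sets the floor in~(iii). The child needs to
be accurate only to about $1/\sqrt\kappa$, and it does not affect the floor.

The theorem also covers the usual stopping test
$\norm{r_k}_{M^{-1}}\le\mathrm{tol}\,\norm b_{M^{-1}}$. Take
$\varepsilon=\mathrm{tol}/\sqrt\kappa$. If this $\varepsilon$ is at most
$\frac12$ and gives $\tau\le c$, the test is met by step $K$.

\subsection{Three conserved quantities}\label{conserved}

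\paragraph{Normalization and notation.}
Multiply $x_j$, $p_j$, and $z_j$ by $M^{1/2}$, multiply $r_j$ and $v_j$ by
$M^{-1/2}$, and rescale the matrix by $1/\lambda_+$. This preserves the model
and all the claims, and it lets us assume
\[
  M=I,\qquad \mu I\preceq A\preceq I,\qquad \mu=1/\kappa .
\]
We also assume $\zeta\ge\eta$, which at most doubles $\tau$. Unmarked norms are
Euclidean. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and
$X\asymp Y$ means $X\lesssim Y\lesssim X$. All lemmas assume $\tau\le c$, and no
hidden constant depends on $c$ once $c$ is small. Define
\[
  w_j=p_j/\rho_j,\qquad W_j=\norm{w_j}^2,\qquad t_j=G_jW_j,\qquad
  E_j=r_j\T A^{-1}r_j,\qquad w_{-1}=0 .
\]

\begin{lemma}[Local errors]\label{lem:local}
Suppose that the steps before $j$ were completed with $\rho_i,G_i>0$, and that
$r_j\ne0$. Then $\rho_j=(1+O(\zeta))\norm{r_j}^2$, and
\begin{align}
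 w_j-w_{j-1}&=r_j/\rho_j+h_j,&\norm{h_j}&\lesssim\zeta/\sqrt{\rho_j}+\eta\norm{w_{j-1}},\label{eq:L1}\\
 r_j\T(w_j-w_{j-1})&=1+e_j,&\abs{e_j}&\lesssim\eta\bigl(1+\sqrt{\rho_j}\,\norm{w_{j-1}}\bigr).\label{eq:L2}
\end{align}
If also $w_j\ne0$, then step $j$ is completed with $G_j>0$, and
\begin{align}
 1/G_j&=w_j\T Aw_j+O(\eta W_j),&&\tfrac12\le t_j\le2\kappa,\quad G_j\,w_j\T Aw_j=1+O(\eta t_j),\label{eq:L3}\\
 r_{j+1}&=r_j-G_jAw_j+f_j,&&\norm{f_j}\lesssim\eta\bigl(\sqrt{\rho_j}+G_j\norm{w_j}\bigr),\label{eq:L4}\\
 x_{j+1}&=x_j+G_jw_j+g_j,&&\norm{g_j}\lesssim\eta\bigl(\norm{x_j}+G_j\norm{w_j}\bigr).\label{eq:L5}
\end{align}
\end{lemma}

\paragraph{The two orthogonality defects.}
The first two conserved quantities are
\[
  \delta_j=r_{j+1}\T w_j,\qquad \varphi_j=r_{j+1}\T r_j/G_j,\qquad
  \delta_{-1}=\varphi_{-1}=0 .
\]
Both vanish in exact arithmetic. We call step $i$ \emph{controlled} if it is
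completed with $\rho_i,G_i>0$ and
\begin{equation}\label{eq:P}
\begin{gathered}
  \abs{\delta_i}\le\tfrac1{100},\qquad
  \norm{r_i}^2+\norm{r_{i+1}}^2\le2G_i,\qquad
  \tfrac12G_i\le E_i-E_{i+1}\le2G_i,\\
  E_iW_i\le3\kappa,\qquad \tfrac12m_i\le W_i\le2m_i .
\end{gathered}
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Suppose that $r_j\ne0$ and that all steps before $j$ are controlled. Then
$w_j\ne0$, and the following hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=2pt]
\item $W_j=(1+O(\zeta))W_{j-1}+\bigl(1+2\delta_{j-1}+O(\zeta+\eta\sqrt\kappa)\bigr)/\rho_j$.
\item $\norm{f_j}\lesssim\eta G_j\norm{w_j}$, \ $\abs{e_j}\lesssim\eta\sqrt{t_j}$,
  \ and \ $\norm{h_j}\norm{r_j}\lesssim\zeta+\eta\sqrt{t_j}$.
\item $\delta_j-\delta_{j-1}=O(\eta t_j)$ \ and \
  $\varphi_j-\varphi_{j-1}=O(\zeta+\eta t_j)$.
\item Each of the pairs $(r,w)=(r_j,w_{j-1})$, $(r_j,w_j)$, $(r_{j+1},w_j)$ satisfies
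\[
  \norm r\norm{Aw}\lesssim1,\qquad\abs{r\T w}\lesssim1,\qquad
  (r\T A^{-1}r)\norm w^2\lesssim\kappa .
\]
\item $\norm{r_j}^2+\norm{r_{j+1}}^2\le G_j\bigl(1+2\varphi_j+O(\eta\kappa)\bigr)$ \ and \
  $E_j-E_{j+1}=G_j\bigl(1+\delta_{j-1}+\delta_j+O(\eta\kappa)\bigr)$.
\end{enumerate}
\end{lemma}

\paragraph{The determinant.}
The third quantity depends on a shift outside the spectrum. Fix
$0<\omega\le\frac12$, and let $\sigma=(1-\omega)\mu$ (the \emph{lower shift}) or
$\sigma=1/(1-\omega)$ (the \emph{upper shift}). The matrix $R=(A-\sigma I)^{-1}$
is positive definite in the first case and negative definite in the second.
Define
\[
\begin{aligned}
 F_j&=r_j\T Rr_j,& V_j&=w_j\T ARw_j,\\
 N_j^-&=\sigma\,r_j\T Rw_{j-1}+\delta_{j-1}+\tfrac12,\qquad&
 N_j^+&=\sigma\,r_j\T Rw_j+\delta_{j-1}+\tfrac12,\\
 D_j^-&=(N_j^-)^2-\sigma F_jV_{j-1},& D_j^+&=(N_j^+)^2-\sigma F_jV_j .
\end{aligned}
\]
At the start, $D_0^-=\frac14$. In exact arithmetic, every $D_j^\pm$ equals
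$\frac14$.

\begin{lemma}[Conserved determinant]\label{lem:det}
Under the hypotheses of Lemma~\ref{lem:step}, for either shift,
\[
  \abs{D_j^+-D_j^-}+\abs{D_{j+1}^--D_j^+}\lesssim(\zeta+\eta t_j)/\omega^2 .
\]
\end{lemma}

\paragraph{From one step to the whole run.}
The drift of all three quantities is governed by $\sum_j(\zeta+\eta t_j)$. As
long as $D_j^+$ stays near $\frac14$, it forces $E_jW_j\le3\kappa$. That bound in
turn limits both $\sum_jt_j$ and the number of steps. The next lemma closes this
loop. We call an index $i$ \emph{regular} if $r_i\ne0$ and
\[
  E_i>\varepsilon^2E_0\qquad\text{or}\qquad m_i\le128\kappa/(\varepsilon^2E_0).
\]
The second alternative is needed only for the exit test of
Section~\ref{hierarchies}.

\begin{lemma}[Global control]\label{lem:global}
Suppose that the indices $0,\dots,k-1$ are regular. Then steps $0,\dots,k-1$ are
controlled, and so is step $k$ if $r_k\ne0$. At each of these steps,
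\[
  E_j-E_{j+1}=(1+O(\tau))G_j,\qquad \abs{D_j^+-\tfrac14}\lesssim\tau/\omega^2 .
\]
Moreover,
\begin{equation}\label{eq:count}
  k\lesssim\sqrt\kappa\,\ell,\qquad\sum_{i<k}t_i\lesssim\kappa\ell,\qquad
  \sum_{i<k}G_i\norm{w_i}\lesssim\sqrt{\kappa E_0},
\end{equation}
and only $O(\sqrt\kappa)$ of the indices $i<k$ have $E_i\le\varepsilon^2E_0$.
\end{lemma}

Lemma~\ref{lem:global} already gives the $\sqrt\kappa$ rate up to a constant.
The leading constant comes from using the determinant at shifts close to both
ends of the spectrum.

\begin{lemma}[Ritz values]\label{lem:ritz}
If the indices $0,\dots,k-1$ are regular, the eigenvalues of $T_k$ lie in
$[(1-O(\sqrt\tau))\mu,\ 1+O(\sqrt\tau)]$.
\end{lemma}

\begin{lemma}[Residual gap]\label{lem:gap}
If the indices $0,\dots,k-1$ are regular, then
$\norm{b-Ax_k-r_k}_{A^{-1}}\lesssim\eta\kappa\ell\sqrt{E_0}$.
\end{lemma}

The proofs of these lemmas are in Appendices~\ref{app:local}
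to~\ref{app:ritz}.

\subsection{Guarantees for adapters and hierarchies}\label{hierarchies}

We return to the notation of Section~\ref{model}. The index $K$ cannot be
observed during a solve. A node that knows $\lambda_-$ can instead return $x_j$
as soon as $r_j=0$ or
\begin{equation}\label{eq:exit}
  m_j\,\Gamma_j\ \ge\ \frac{24}{\lambda_-\,\varepsilon^2}.
\end{equation}
The test is made after line~1 of Algorithm~1, and it uses only scalars. We allow
its left-hand side to be evaluated with relative error up to $\frac12$.

\begin{theorem}[A CG node is a corrector]\label{thm:exit}
If $\tau\le c$, Algorithm~1 with the exit test~\eqref{eq:exit} stops at an index
\[
  J\le\tfrac12(1+C\sqrt\tau)\sqrt\kappa\,\ell+C\sqrt\kappa ,
\]
and it is an $(\varepsilon+C\eta\kappa\ell)$-corrector for $A$.
\end{theorem}

The conclusion has the same form as the hypothesis on the child. Induction from
the leaf to the root therefore gives the following rule.

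\begin{corollary}[Any depth]\label{cor:tree}
Let $A_0,\dots,A_L$ be SPD, and let node $L$ be a $\theta_L$-corrector for
$A_L$. For $i<L$, let node $i$ run Algorithm~1 with the exit test on $A_i$, with
$M=A_{i+1}$, child node $i+1$, and parameters $\eta_i$, $\kappa_i$,
$\varepsilon_i$, and $\ell_i=\ln(1/\varepsilon_i)$. Put
$\theta_i=\varepsilon_i+C\eta_i\kappa_i\ell_i$, and let $\zeta_i$ be
$\theta_{i+1}$ plus the contribution of any conversion on the edge. If
$(\eta_i\kappa_i+\zeta_i\sqrt{\kappa_i})\ell_i\le c$ for every $i<L$, then each
node $i<L$ is a $\theta_i$-corrector for $A_i$ and calls its child
$O(\sqrt{\kappa_i}\,\ell_i)$ times per solve. The constants do not depend on $L$.
\end{corollary}

An adapter removes the floor of the child precision and the logarithm in the
condition. It starts from $y_0=0$ and repeats three operations. It evaluates the
residual $\hat r$ of $y_t$ with error at most
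$\eta_p(\norm b_{M^{-1}}+\lambda_+\norm{y_t}_M)$. It converts $\hat r$ to the
child format with error at most $\eta\norm{\hat r}_{M^{-1}}$. Both errors are
measured in $\norm\cdot_{M^{-1}}$. It then adds the output of a CG node to
$y_t$, with an error that obeys (M3) at the parent's level $\eta_p\le\eta$.
Every correction is kept.

\begin{theorem}[Refinement around CG]\label{thm:adapter}
Let $\chi$ be any number with $\eta\kappa+\zeta\sqrt\kappa\le\chi\le c$, and run
the CG node with the exit test for $\varepsilon=\chi$. Then each correction
takes at most $\frac12\sqrt\kappa\,(\ln(1/\chi)+C)$ iterations, and
\[
  \norm{x_\star-y_t}_A\le(\theta^{\,t}+C\eta_p\kappa)\norm{x_\star}_A,
  \qquad \theta=C\chi\ln(1/\chi)\le\tfrac12 .
\]
\end{theorem}

The proofs of Theorems~\ref{thm:exit} and~\ref{thm:adapter} are in
Appendix~\ref{app:theorems}.

With $\chi=c$, the adapter reaches any accuracy $\varepsilon'\le\frac12$ above
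twice its floor in $O(\sqrt\kappa\ln(1/\varepsilon'))$ low-precision iterations.
For small $\chi$, the ratio of the two bounds shows that a unit of logarithmic
reduction costs at most
\[
  \tfrac12\sqrt\kappa\,\Bigl(1+O\Bigl(\frac{\ln\ln(1/\chi)}{\ln(1/\chi)}\Bigr)\Bigr)
\]
iterations. Thus, as $\chi\to0$, rounding and restarting together cost a
vanishing fraction of the exact-arithmetic worst case. This agrees with the
behavior that Li and Bajaj measured, although our constants are not explicit and
so do not certify their run.

\paragraph{Scope of these results.}
Four restrictions should be kept in mind.

First, the bounds depend only on the interval $[\lambda_-,\lambda_+]$. Exact CG
can be much faster on a favorable spectrum, and we do not claim that this extra
speed survives rounding.

Second, the matrices are SPD and the node is CG. The results say nothing about
flexible GMRES or nonsymmetric systems.

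Third, correctors are measured in the energy norm. They need not pass an
acceptance test on the Euclidean residual.

Fourth, for a nondiagonal preconditioner the level $\eta$ can contain the factor
$\kappa_2(M)$, and the child must be accurate to about $1/\sqrt\kappa$. Looser
children are not covered.

\section{Sharpness}\label{sharp}

We report no numerical experiments. This section shows by two examples that the
condition on $\eta\kappa$ and the floor have the right order. The first uses
actual rounding. Sinha~\cite{sinha2026} also gives a two-dimensional
construction for this purpose, and we include ours so that the claim can be
checked directly.

\begin{proposition}[Breakdown at $\kappa u<2$]\label{prop:break}
Consider a binary format with unit roundoff $u\le2^{-6}$ and rounding to
nearest, in which products are rounded before they are added. The data
\[
  A=\begin{pmatrix}\frac74+4u&\frac74+2u\\[2pt]\frac74+2u&\frac74+4u\end{pmatrix},
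  \qquad b=\frac54\begin{pmatrix}1\\-1\end{pmatrix}
\]
are representable, $A$ is SPD with $\kappa_2(A)<2/u$, and unpreconditioned CG
divides by zero in its first step.
\end{proposition}

The proof appears in Appendix~\ref{app:theorems}.

In this example $\eta=O(u)$. Thus, the factor $\kappa$ in $\eta\kappa\le c$
cannot be replaced by any function that is $o(\kappa)$.

The floor is also attained, up to the factor $\ell$. Let $M=I$, let $b$ be an
eigenvector of $A$ for the eigenvalue $\lambda_-$, and let every operation be
exact except that $\fl(Ap)=(A+\eta\lambda_+I)p$. This satisfies (M1)--(M4). CG
stops after one step with $r_1=0$, and the relative energy-norm error of $x_1$
is $\eta\kappa/(1+\eta\kappa)$.

\section{Conclusion \& Future Extensions}

We showed that textbook CG on SPD systems keeps its Chebyshev rate when
$(\eta\kappa+\zeta\sqrt\kappa)\ln(1/\varepsilon)$ is small. Under an adapter,
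the logarithm is not needed. A CG child therefore works up to a threshold that
is linear in $\kappa u$, as an LU child does, and within that range its
worst-case iteration count has the same order as in exact arithmetic.

\paragraph{Open questions.}
We do not know whether a single unrestarted run needs the factor
$\ln(1/\varepsilon)$ in its condition. We have not shown that the requirement
$\zeta\lesssim1/\sqrt\kappa$ is necessary. The relative shift $O(\sqrt\tau)$ of
the Ritz values may be improvable to $O(\tau)$. Explicit constants would turn
Theorem~\ref{thm:exit} into a usable certificate.

\paragraph{Other recurrences.}
The proof uses only relations between neighboring vectors. It may therefore
extend to other short recurrences, such as conjugate residuals, LSQR, or
pipelined CG. Each has different local errors and would need its own version of
Lemma~\ref{lem:local}.

\appendix
\section{Supplementary Details}

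\subsection{Comparison with prior results}

\begin{table}[h]
\centering\small
\caption{Guarantees for SPD systems in finite precision. Dimension factors and
logarithms are omitted from the conditions.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}Xl>{\raggedright\arraybackslash}X@{}}
\toprule
Analysis & Condition & Guarantee\\
\midrule
Refinement around LU~\cite{moler1967,carson2018} & $\kappa u\lesssim1$ & convergence with a direct child\\
Descent methods~\cite{bollen1984} & $\kappa u\lesssim1$ & rate of steepest descent\\
Ritz value inclusion~\cite{paige1980,greenbaum1989} & at least $\kappa^{9/4}u\lesssim1$ & Chebyshev rate\\
Theorem~\ref{thm:main} & $\kappa u+\zeta\sqrt\kappa\lesssim1$ & Chebyshev rate, with a nonlinear child\\
\bottomrule
\end{tabularx}
\end{table}

All proofs below use the normalization of Section~\ref{conserved}, except the
proof of Proposition~\ref{prop:break}. Since $\ell\ge\ln2$, we have
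$\eta\kappa+\zeta\sqrt\kappa\lesssim\tau\le c$. Since $A\preceq I$, we have
$\norm{Aw}^2\le w\T Aw$. When a proof refers to steps after the algorithm has
stopped, we continue the run with any errors that the model allows.

\subsection{Proofs for one step}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The child gives $\norm{z_j-r_j}\le\zeta\norm{r_j}$. By (M2),
$\rho_j=r_j\T z_j+O(\eta\norm{r_j}^2)$. Hence
$\rho_j=(1+O(\zeta))\norm{r_j}^2$ and $r_j\T z_j/\rho_j=1+O(\eta)$. Divide
line~2 of the algorithm by $\rho_j$ and use (M3) and (M4). This gives
\[
  \norm{w_j-w_{j-1}-z_j/\rho_j}\lesssim\eta\bigl(1/\sqrt{\rho_j}+\norm{w_{j-1}}\bigr),
\]
and \eqref{eq:L1} and \eqref{eq:L2} follow. The bound on $e_j$ has no term in
$\zeta$, because $\rho_j$ is computed from the same $z_j$.

By (M1) and (M2), $\fl(v_j\T p_j)=p_j\T Ap_j+O(\eta\norm{p_j}^2)$. If $w_j\ne0$,
this is positive, because $\eta\kappa$ is small. With (M4) it gives the first
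formula in \eqref{eq:L3}. The other two follow from
$W_j/\kappa\le w_j\T Aw_j\le W_j$. Finally $\alpha_jp_j=G_jw_j$, so (M1) and
(M3) give \eqref{eq:L4} and \eqref{eq:L5}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $s_j=w_j-w_{j-1}$. For $j=0$, all terms with index $j-1$ vanish. By
\eqref{eq:P} at step $j-1$, we have $\rho_j/G_{j-1}\lesssim1$, and so
$\rho_jW_{j-1}\lesssim\kappa$. Hence $e_j=O(\eta\sqrt\kappa)$,
$\norm{s_j}\lesssim1/\sqrt{\rho_j}$, and
\begin{equation}\label{eq:rw}
  r_j\T w_j=1+\delta_{j-1}+e_j\in[\tfrac12,2].
\end{equation}
In particular $w_j\ne0$, so all of Lemma~\ref{lem:local} applies.

(a) By \eqref{eq:L1} and \eqref{eq:rw},
\[
  W_j-W_{j-1}=s_j\T(w_j+w_{j-1})
  =\frac{1+2\delta_{j-1}+e_j}{\rho_j}+h_j\T(w_j+w_{j-1}).
\]
The last term is $O(\zeta(W_{j-1}+1/\rho_j))$. This proves (a), and it shows
that $W_j\asymp W_{j-1}+1/\rho_j$.

(b) By \eqref{eq:L3},
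\[
  1/G_j\lesssim w_j\T Aw_j\lesssim w_{j-1}\T Aw_{j-1}+\norm{s_j}^2
  \lesssim1/G_{j-1}+1/\rho_j\lesssim1/\rho_j .
\]
Thus $\rho_j\lesssim G_j$, and $\rho_jW_{j-1}\lesssim\rho_jW_j\lesssim t_j$.
Since $t_j\ge\frac12$, also
$\sqrt{\rho_j}\lesssim\sqrt{G_jt_j}=G_j\norm{w_j}$. Insert these bounds into
\eqref{eq:L1}, \eqref{eq:L2}, and \eqref{eq:L4} to get (b). They also give
\begin{equation}\label{eq:diff}
  \norm{r_j-r_{j+1}}\le G_j\norm{Aw_j}+\norm{f_j}\le\sqrt{G_j}\,(1+O(\eta\kappa)),
\end{equation}
so $\norm{r_{j+1}}^2\lesssim G_j$.

(c) By \eqref{eq:L4}, \eqref{eq:rw}, \eqref{eq:L3}, and (b),
\[
  \delta_j=r_j\T w_j-G_j\,w_j\T Aw_j+f_j\T w_j=\delta_{j-1}+O(\eta t_j).
\]
For $\varphi$, take the inner product of $r_j$ with \eqref{eq:L4} at the indices
$j$ and $j-1$. Since $\norm{f_i}/G_i\lesssim\eta\norm{w_i}\lesssim\eta\norm{w_j}$
for both,
\[
  \varphi_j=\frac{\norm{r_j}^2}{G_j}-r_j\T Aw_j+O(\eta\sqrt{t_j}),\qquad
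  \varphi_{j-1}=\frac{\norm{r_j}^2}{G_{j-1}}+r_j\T Aw_{j-1}+O(\eta\sqrt{t_j}).
\]
By \eqref{eq:L3}, $1/G_j-1/G_{j-1}=s_j\T A(w_j+w_{j-1})+O(\eta W_j)$. Therefore
\[
  \varphi_j-\varphi_{j-1}
  =\bigl(\norm{r_j}^2s_j-r_j\bigr)\T A(w_j+w_{j-1})+O(\eta t_j).
\]
By \eqref{eq:L1} and (b), the first factor has norm
$O((\zeta+\eta\sqrt{t_j})\sqrt{\rho_j})$. The second has norm
$O(G_j^{-1/2}+G_{j-1}^{-1/2})=O(\rho_j^{-1/2})$. This proves (c).

(d) In each pair $(r,w_i)$ we have $\norm r^2\lesssim G_i$ and
$\norm{Aw_i}^2\lesssim1/G_i$. This gives the first bound. The second follows
from \eqref{eq:P}, \eqref{eq:rw}, and (c). For the third, \eqref{eq:P} gives
$E_jW_{j-1}\le E_{j-1}W_{j-1}\le3\kappa$. Hence
$E_jW_j\lesssim\kappa+E_j/\rho_j\lesssim\kappa$. By \eqref{eq:rw} and the
Cauchy--Schwarz inequality, $\frac14\le E_j\,w_j\T Aw_j$, so $G_j\lesssim E_j$.
Then \eqref{eq:L4} gives
\[
  \sqrt{E_{j+1}}\le\sqrt{E_j}+G_j\norm{w_j}_A+\sqrt\kappa\,\norm{f_j}
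  \lesssim\sqrt{E_j}+\sqrt{G_j}\,(1+\eta\kappa)\lesssim\sqrt{E_j},
\]
and so $E_{j+1}W_j\lesssim\kappa$.

(e) The first claim follows from \eqref{eq:diff} and the identity
$\norm{r_j}^2+\norm{r_{j+1}}^2=\norm{r_j-r_{j+1}}^2+2G_j\varphi_j$. For the
second,
\[
  E_j-E_{j+1}=(r_j-r_{j+1})\T A^{-1}(r_j+r_{j+1})
  =G_j(r_j\T w_j+\delta_j)-f_j\T A^{-1}(r_j+r_{j+1}).
\]
We have $\norm{A^{-1}r_i}\le\sqrt{\kappa E_i}$. By (b) and (d), the last term is
$O(\eta\kappa G_j)$. Now use \eqref{eq:rw}.
\end{proof}

\subsection{Proofs for the determinant and for global control}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\emph{Size estimates.} For either shift,
$\abs{\lambda-\sigma}\ge\omega\max\{\lambda,\sigma\}$ on $[\mu,1]$. Hence
\begin{equation}\label{eq:R}
  \norm{AR}\le\frac1\omega,\qquad\sigma\norm R\le\frac1\omega,\qquad
  \abs{r\T Rr}\le\frac{r\T A^{-1}r}{\omega},\qquad
  \norm{Rr}\le\frac{\sqrt{\kappa\,r\T A^{-1}r}}{\omega}.
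\end{equation}
We claim that each pair $(r,w)$ of Lemma~\ref{lem:step}(d) satisfies
\begin{equation}\label{eq:B}
  \sigma\abs{r\T Rw}\lesssim\frac1\omega,\qquad
  \sigma\abs{r\T Rr}\,\norm{ARw}\lesssim\frac{\norm r}{\omega^2},\qquad
  \sigma\abs{w\T ARw}\,\norm{Rr}\lesssim\frac{\norm w}{\omega^2}.
\end{equation}
For the lower shift, put $X=(\mu\,r\T A^{-1}r)^{1/2}$. Then $X\le\norm r$ and
$X\norm w\lesssim1$. Since $\sigma\le\mu$, \eqref{eq:R} gives
$\sigma\norm{Rr}\le X/\omega$ and $\sigma\abs{r\T Rr}\le X^2/\omega$. Together
with $\norm{ARw}\le\norm w/\omega$, these prove \eqref{eq:B}.

For the upper shift, $\sigma>1$, so $\norm R\le\sigma\norm R\le1/\omega$. The
first bound follows from $\sigma\,r\T Rw=r\T R(Aw)-r\T w$. The second is at most
$\norm r^2\norm{Aw}/\omega^2$, and the third is at most
$\norm w\norm{Aw}\norm r/\omega^2$. Lemma~\ref{lem:step}(d) completes the claim.
In particular, $N_j^-$, $N_j^+$, and $N_{j+1}^-$ are all $O(1/\omega)$.

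\emph{Exact update formulas.} Since $AR=I+\sigma R$, \eqref{eq:rw} gives
\begin{equation}\label{eq:ARid}
  r_j\T ARw_{j-1}=N_j^--\tfrac12,\qquad r_j\T ARw_j=N_j^++\tfrac12+e_j .
\end{equation}
The first identity also holds with $j+1$ in place of $j$. Substitute
\eqref{eq:L1} and \eqref{eq:L4}, and use $y\T By-y'{}\T By'=(y-y')\T B(y+y')$ for
symmetric $B$. This yields
\begin{align}
 N_j^+-N_j^-&=\sigma F_j/\rho_j+\sigma\,h_j\T Rr_j,\label{eq:U1}\\
 V_j-V_{j-1}&=(N_j^++N_j^-+e_j)/\rho_j+h_j\T AR(w_j+w_{j-1}),\label{eq:U2}\\
 N_{j+1}^--N_j^+&=-\sigma G_jV_j+a_j,\label{eq:U3}\\
 F_{j+1}-F_j&=-G_j(N_j^++N_{j+1}^-)+d_j,\label{eq:U4}
\end{align}
where
\[
  a_j=\sigma f_j\T Rw_j+\delta_j-\delta_{j-1},\qquad
  d_j=f_j\T R(r_j+r_{j+1})-G_je_j .
\]
By \eqref{eq:R} and Lemma~\ref{lem:step}(b)--(d),
\begin{equation}\label{eq:ad}
  \abs{a_j}\lesssim\eta t_j/\omega,\qquad\abs{d_j}\lesssim\eta\kappa G_j/\omega .
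\end{equation}

\emph{Cancellation.} The main terms of \eqref{eq:U1} and \eqref{eq:U2} cancel in
$D_j^+-D_j^-$. Those of \eqref{eq:U3} and \eqref{eq:U4} cancel in
$D_{j+1}^--D_j^+$. What remains is
\begin{align*}
 D_j^+-D_j^-&=(N_j^++N_j^-)\,\sigma h_j\T Rr_j-\sigma F_je_j/\rho_j
   -\sigma F_j\,h_j\T AR(w_j+w_{j-1}),\\
 D_{j+1}^--D_j^+&=(N_j^++N_{j+1}^-)\,a_j+\sigma V_jG_je_j
   -\sigma V_j\,f_j\T R(r_j+r_{j+1}).
\end{align*}
In the first line, the first and third terms are
$O(\norm{h_j}\norm{r_j}/\omega^2)$ by \eqref{eq:R} and \eqref{eq:B}, and the
second is $O(\abs{e_j}/\omega)$. In the second line, the first term is
$O(\eta t_j/\omega^2)$ by \eqref{eq:ad}. The second is $O(\abs{e_j}/\omega)$,
because $\sigma\abs{V_j}\le w_j\T Aw_j/\omega$. The third is
$O(\norm{f_j}\norm{w_j}/\omega^2)$ by \eqref{eq:B}. By Lemma~\ref{lem:step}(b)
and $t_j\ge\frac12$, all six terms are $O((\zeta+\eta t_j)/\omega^2)$.
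\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
\emph{Counting.} Suppose that the indices $i<j$ are regular and that their steps
are controlled. The $E_i$ decrease. Group the indices with
$E_i>\varepsilon^2E_0$ by the conditions $\bar E/2<E_i\le\bar E$, where $\bar E$
runs through $E_0,E_0/2,E_0/4,\dots$. Put the remaining indices in one last
group, with $\bar E=\varepsilon^2E_0$. There are $O(\ell)$ groups. In each
group, \eqref{eq:P} and regularity give
\[
  \sum G_i\le2\bar E,\qquad W_i\asymp m_i\lesssim\kappa/\bar E .
\]
Hence $\sum t_i\lesssim\kappa$ and
$\sum G_i\norm{w_i}\lesssim\sqrt{\kappa\bar E}$ over the group. Since
$\rho_i\lesssim G_i$, the number of indices in the group is at most a constant
times
\[
  \sum\sqrt{G_i/\rho_i}\le\Bigl(\sum G_i\Bigr)^{1/2}\Bigl(\sum1/\rho_i\Bigr)^{1/2}
  \lesssim\sqrt\kappa .
\]
Summing over the groups proves \eqref{eq:count} with $j$ in place of $k$, and
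the claim about the last group.

\emph{Induction.} Suppose in addition that $r_j\ne0$. We show that step $j$ is
controlled. Lemmas~\ref{lem:step} and~\ref{lem:det} apply at every $i\le j$. The
count above and $t_j\le2\kappa$ give
\[
  \sum_{i\le j}(\zeta+\eta t_i)\lesssim\tau .
\]
Summing Lemma~\ref{lem:step}(c) and Lemma~\ref{lem:det} yields
\[
  \abs{\delta_{j-1}}+\abs{\delta_j}+\abs{\varphi_j}\lesssim\tau,\qquad
  \abs{D_j^+-\tfrac14}\lesssim\tau/\omega^2 .
\]
The hidden constants come from the numbers in \eqref{eq:P} at earlier steps, and
they do not depend on $j$. For small $c$, Lemma~\ref{lem:step}(e) now gives
$E_j-E_{j+1}=(1+O(\tau))G_j$ and the first three conditions of \eqref{eq:P}.

In Lemma~\ref{lem:step}(a), the coefficient of $1/\rho_i$ lies in $[0.9,1.1]$
for every $i\le j$. Any product of at most $j$ factors $1+O(\zeta)$ lies in the
same interval, because $\zeta j\lesssim\tau$. Unrolling the recurrence gives
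$\frac12m_j\le W_j\le2m_j$.

It remains to bound $E_jW_j$. Take the lower shift with $\omega=\frac12$, so
that $\sigma=\mu/2$, $A^{-1}\preceq R$, and $\norm R\le1/\sigma$. Put
$P=r_j\T Rw_j$ and $Y=\sigma F_jW_j$. Since $V_j=W_j+\sigma w_j\T Rw_j$, the
Cauchy--Schwarz inequality for $R$ gives $\sigma F_jV_j\ge Y+\sigma^2P^2$. By
the definition of $D_j^+$,
\[
  Y\le(N_j^+)^2-\sigma^2P^2-D_j^+
   =(1+2\delta_{j-1})\,\sigma P+(\tfrac12+\delta_{j-1})^2-D_j^+ .
\]
Also $\sigma\abs P\le\sigma\norm{Rr_j}\norm{w_j}\le\sqrt Y$. For small $c$, this
gives $Y\le1.02\sqrt Y+0.1$, and so $Y\le\frac32$. Therefore
$E_jW_j\le F_jW_j\le3\kappa$, and step $j$ is controlled. Induction on $j$
proves the lemma.
\end{proof}

\subsection{Proofs for the Ritz values and the residual gap}\label{app:ritz}

\begin{proof}[Proof of Lemma~\ref{lem:ritz}]
Let $\omega=C_1\sqrt\tau$, where $C_1$ is a large absolute constant, and take
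$c$ small enough that $\omega\le\frac12$. Fix either shift. Let $s=1$ for the
lower shift and $s=-1$ for the upper shift, so that $sR$ is positive definite.
For $j<k$ we have $r_j\ne0$, and so $sF_j>0$.

\emph{Perturbed weights.} By \eqref{eq:U1},
\begin{equation}\label{eq:mass}
  \frac{N_j^+-N_j^-}{F_j}=\frac{\sigma(1+\nu_j)}{\rho_j},\qquad
  \nu_j=\frac{\rho_j\,h_j\T Rr_j}{F_j}.
\end{equation}
The condition number of $R$ is at most $\kappa/\omega$, so
$\norm{r_j}\norm{Rr_j}\le\sqrt{\kappa/\omega}\,\abs{F_j}$. By
Lemma~\ref{lem:step}(b),
$\abs{\nu_j}\lesssim(\zeta+\eta\sqrt\kappa)\sqrt{\kappa/\omega}\lesssim\tau/\sqrt\omega$.
Hence $\abs{\nu_j}\le\omega$ for large $C_1$.

\emph{Local forms.} Fix $j<k$, and put
\[
  H_j=F_j-G_jN_j^+,\qquad H_j'=F_{j+1}+G_jN_{j+1}^- .
\]
By \eqref{eq:U4}, $H_j'=H_j+d_j$. Expanding the product with \eqref{eq:U3} and
\eqref{eq:U4} gives the identity
\[
  H_jH_j'-F_jF_{j+1}=G_j^2D_j^++G_j\,(F_ja_j-N_j^+d_j).
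\]
By \eqref{eq:R} and \eqref{eq:ad},
$\abs{F_ja_j}\lesssim\eta G_jE_jW_j/\omega^2\lesssim\eta\kappa G_j/\omega^2$, and
$\abs{N_j^+d_j}\lesssim\eta\kappa G_j/\omega^2$. With Lemma~\ref{lem:global},
for large $C_1$,
\begin{equation}\label{eq:HH}
  H_jH_j'-F_jF_{j+1}=G_j^2\bigl(\tfrac14+O(\tau/\omega^2)\bigr)>0 .
\end{equation}
Since $F_jF_{j+1}\ge0$, the numbers $H_j$ and $H_j'$ are nonzero and have the
same sign. We show that they are positive. By \eqref{eq:L4} and \eqref{eq:ARid},
\[
  r_j\T Rr_{j+1}=H_j-\tfrac12G_j-G_je_j+f_j\T Rr_j .
\]
Thus $H_j$ and $H_j'$ both have the form
$r_j\T Rr_{j+1}+G_j(\frac12+O(\eta\kappa/\omega))$. By the Cauchy--Schwarz
inequality for $sR$, both exceed $-\sqrt{F_jF_{j+1}}$. If both were negative,
their product would be less than $F_jF_{j+1}$, contrary to \eqref{eq:HH}.

\emph{Summation.} Given real $\xi_0,\dots,\xi_{k-1}$, put $\xi_k=0$, and let $y$
have the entries $y_j=(-1)^j\xi_j/\sqrt{\rho_j}$. Then
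$y\T T_ky=\sum_{j<k}(\xi_j-\xi_{j+1})^2/G_j$. By \eqref{eq:mass},
\[
  y\T T_ky-\sigma\sum_{j<k}(1+\nu_j)y_j^2
  =\frac{N_0^-}{F_0}\,\xi_0^2
  +\sum_{j<k}\frac1{G_j}\Bigl(\frac{H_j}{F_j}\,\xi_j^2-2\xi_j\xi_{j+1}
     +\frac{H_j'}{F_{j+1}}\,\xi_{j+1}^2\Bigr),
\]
where the terms that contain $\xi_k$ are omitted. Multiply by $s$. The first
term is then nonnegative, because $N_0^-=\frac12$. Each bracket is nonnegative,
because its diagonal coefficients are positive and, for $j<k-1$, their product
exceeds one by \eqref{eq:HH}. The lower shift gives
$T_k\succeq(1-\omega)^2\mu I$. The upper shift gives
$T_k\preceq\frac{1+\omega}{1-\omega}I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By \eqref{eq:L4} and \eqref{eq:L5}, $b-Ax_k-r_k=-\sum_{j<k}(f_j+Ag_j)$. By
Lemma~\ref{lem:step}(b) and \eqref{eq:count},
$\sum_j\norm{f_j}\lesssim\eta\sqrt{\kappa E_0}$. Since $\eta k\lesssim\tau$,
\eqref{eq:L5} and \eqref{eq:count} give $\norm{x_j}\lesssim\sqrt{\kappa E_0}$
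for $j\le k$. Hence
$\sum_j\norm{g_j}\lesssim\eta(k+1)\sqrt{\kappa E_0}\lesssim\eta\kappa\ell\sqrt{E_0}$.
The claim follows from $\norm{f_j}_{A^{-1}}\le\sqrt\kappa\norm{f_j}$ and
$\norm{Ag_j}_{A^{-1}}\le\norm{g_j}$.
\end{proof}

\subsection{Proofs of the main results}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $E_0=\norm{x_\star}_A^2$. Apply the lemmas with $\varepsilon^2$ in
place of $\varepsilon$, which doubles $\ell$ and $\tau$. Every index before the
first one with $E_i\le\varepsilon^4E_0$ is regular. By Lemma~\ref{lem:global},
that first index $K'$ exists and there is no breakdown before it. So $K$ exists
and $K\le K'$. Lemma~\ref{lem:ritz} gives (i). It also shows that the condition
number of $T_{K'}$ is at most $\hat\kappa$.

The matrix $T_{K'}$ has the factorization $LDL\T$ with
$D=\operatorname{diag}(1/\alpha_j)$, where $L$ is unit lower bidiagonal with
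subdiagonal entries $\sqrt{\rho_{j+1}/\rho_j}$. Consider exact CG on $T_{K'}$,
with right-hand side $\sqrt{\rho_0}$ times the first coordinate vector. By the
standard correspondence between CG and the Lanczos process~\cite{meurant2006},
it has the step lengths $\alpha_j$ and the squared residual norms $\rho_j$ for
$j<K'$, and it terminates at step $K'$. Its squared energy-norm error at step
$k$ is $\sum_{j=k}^{K'-1}G_j$~\cite{hestenes1952}. The classical Chebyshev bound
for exact CG~\cite{meurant2006} therefore gives
\[
  \sum_{j=k}^{K'-1}G_j\le4\varrho^{2k}\sum_{j=0}^{K'-1}G_j .
\]
Since $E_j-E_{j+1}=(1+O(\tau))G_j$, we obtain
\[
  E_k\le\bigl(4(1+O(\tau))\varrho^{2k}+\varepsilon^4\bigr)E_0,\qquad k\le K' .
\]
This is the first bound in (iii). The second follows from Lemma~\ref{lem:gap}
and $\norm{x_\star-x_k}_A=\norm{b-Ax_k}_{A^{-1}}$.

At $k=K-1$ we have $E_k>\varepsilon^2E_0$. Since
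$\varepsilon^4\le\varepsilon^2/4$, it follows that
$\frac34\varepsilon^2<4(1+O(\tau))\varrho^{2(K-1)}$. For small $c$, this gives
$\varepsilon<3\varrho^{K-1}$. Now (ii) follows from
$\ln(1/\varrho)\ge2/\sqrt{\hat\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
In normalized units, a passed test implies
$m_j\Gamma_j\ge16\kappa/\varepsilon^2$, and a failed test implies
$m_j\Gamma_j<48\kappa/\varepsilon^2$.

We show by induction that every index $j$ at which the node does not stop is
regular. This is clear if $E_j>\varepsilon^2E_0$. Otherwise $E_j\le E_0/4$. The
earlier steps are controlled, so $\Gamma_j\ge\frac12(E_0-E_j)\ge\frac38E_0$. The
failed test then gives $m_j\le128\kappa/(\varepsilon^2E_0)$.

By Lemma~\ref{lem:global}, the node stops at a finite index $J$, and
$J\le K+O(\sqrt\kappa)$. Theorem~\ref{thm:main}(ii) gives the stated count. If
$r_J=0$, then $E_J=0$. Otherwise step $J$ is controlled, so $E_Jm_J\le6\kappa$.
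With $\Gamma_J\le2E_0$, the passed test gives
$E_J\le\frac38\varepsilon^2\Gamma_J\le\varepsilon^2E_0$. Lemma~\ref{lem:gap}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapter}]
With $\varepsilon=\chi$ we have $\tau\le\chi\ln(1/\chi)$, which is small when
$c$ is small. The product $\sqrt\tau\ln(1/\chi)$ is bounded, so
Theorem~\ref{thm:exit} gives the iteration count. It also shows that the node is
an $O(\chi\ln(1/\chi))$-corrector for $A$.

Put $e=x_\star-y_t$ and $Z=\norm{x_\star}_A+\norm e_A$. We use
$\norm y_A\le\norm y\le\sqrt\kappa\norm y_A$ and
$\norm r\le\norm r_{A^{-1}}\le\sqrt\kappa\norm r$. The evaluated residual
satisfies $\norm{\hat r-Ae}_{A^{-1}}\lesssim\eta_p\kappa Z$. The conversion adds
at most $\eta\sqrt\kappa\norm{\hat r}_{A^{-1}}$ in the same norm. Hence the
correction $d$ satisfies
\[
  \norm{d-e}_A\lesssim\chi\ln(1/\chi)\norm e_A+\eta_p\kappa Z .
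\]
The update adds an error of energy norm $O(\eta_p\sqrt\kappa Z)$. Since
$\eta_p\kappa\le\chi$,
\[
  \norm{x_\star-y_{t+1}}_A\le\theta\norm{x_\star-y_t}_A
  +O(\eta_p\kappa)\norm{x_\star}_A ,\qquad\theta=C\chi\ln(1/\chi).
\]
For small $c$ we have $\theta\le\frac12$. Summing the geometric series proves
the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
Floating-point numbers are spaced by $2u$ in $[1,2)$ and by $4u$ in $[2,4)$.
Thus the data are representable, and so is $\frac{35}{16}$. The eigenvalues of
$A$ are $2u$ and $\frac72+6u$, so $\kappa_2(A)=\frac7{4u}+3<\frac2u$. Up to
sign, the products needed for $Ab$ are $\frac{35}{16}+5u$ and
$\frac{35}{16}+\frac52u$. Both round to $\frac{35}{16}+4u$. In each row they
appear with opposite signs, so $v_0=\fl(Ab)=0$ and the denominator of $\alpha_0$
is zero.
\end{proof}

\end{document}
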